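# On the Limits of Dispersing the Eigenvalues of Complex Hermitian Matrices by Diagonal Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Hermitian $n\times n$ matrix $A$ we consider the problem of maximizing the smallest eigenvalue gap of $A+D$ over real diagonal matrices $D$ with $\|D\|\le\delta$. A random $D$ is known to give a gap of order at least $\delta/n^2$. We prove that, in the worst case over complex Hermitian matrices, even the best $D$ does not improve the exponent 2. With no restriction on $\|A\|$, the optimal gap can be $O(\delta\log^4 n/n^2)$. For $\delta$ below an absolute constant, it can be as small as $\delta n^{-2+\varepsilon}$ for sparse band matrices of norm at most 1, for every $\varepsilon>0$ and large $n$. For tridiagonal matrices of norm at most 1 and fixed $\delta$, we show that a gap of order $1/(n\log n)$ is always attainable. The case of general real symmetric matrices remains open.

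## 1 Introduction

The problem of dispersing eigenvalues is the following: given a Hermitian matrix, move all its eigenvalues apart by a small perturbation from a prescribed family. If $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, $n\ge2$, put $\varphi(H)=\min_i(\lambda_i-\lambda_{i+1})$. We study the problem

$$\mathrm{GP}(A,\delta):\qquad\text{maximize }\varphi(A+D)\quad\text{over real diagonal }D\text{ with }\|D\|\le\delta,$$

where $\|\cdot\|$ is the operator norm. Its value is denoted by $g(A,\delta)$.

Georgiev and Cichocki [6] proposed maximizing $\varphi$ in blind source separation, where the mixing matrix is read from the eigenvectors of a cumulant matrix. Changing the free parameter of that matrix adds a term which is diagonal in the basis of the sources. Following a warning of Cardoso [3], they wanted better separation than a random parameter gives. If the starting matrix is itself diagonal, as it is with exact statistics, optimization can gain a factor $n$. Equally spaced entries of $D$, suitably ordered, give $g(A,\delta)\ge2\delta/(n-1)$, while a random $D$ gives only order $\delta/n^2$ for $A=0$. We ask whether this gain survives when $A$ does not commute with the perturbations.

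The same problem arises in numerical linear algebra. Random perturbations are controlled by Minami's estimate [12], and deterministic substitutes were requested in [15] and [2, Problem 3.2]. Algorithms were recently given by Zhu and Nie [17] for tridiagonal matrices and by Colbrook [4] for the related nonsymmetric problem. We are not aware of an earlier worst-case upper bound for $g$ better than $g(0,\delta)=2\delta/(n-1)$.

We show that the gain can disappear almost completely. Theorem 2 and Lemma 1 give

$$\frac{2\delta}{n(n-1)}\le\inf_A g(A,\delta)\le C\,\frac{\delta\log^4n}{n^2},$$

with the infimum over complex Hermitian matrices. Our main result, Theorem 7, shows that large norms are not needed. For an absolute $\delta_0>0$,

$$\min_{\|A\|\le1}g(A,\delta)=\delta\,n^{-2+o(1)}\quad\text{uniformly in }0<\delta\le\delta_0. \tag{1}$$

Thus, for fixed small $\delta$, no algorithm using real diagonal perturbations can guarantee a gap $c(\delta)n^{-2+\varepsilon}$, whatever its running time. Tridiagonal matrices behave differently: for $\|A\|\le1$ and fixed $\delta$ their optimal exponent is 1 (Theorem 8).

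The reason for (1) is that waves which travel in only one direction cannot be reflected by a potential. Their eigenvalues depend, to high precision, on very few combinations of the $n$ entries of $D$. These combinations are too few to keep two such spectra apart.

The lower bound is essentially known. We include the argument of Combes, Germinet and Klein [5] in the form we need.

**Lemma 1** *Let $H=A+D$, where the diagonal entries $d_k$ of $D$ are independent and uniform on $[-\delta,\delta]$. Then*

*(a) the expected number of eigenvalues of $H$ in an interval $I$ is at most $n|I|/(2\delta)$;*

*(b) $\mathbf P(\varphi(H)\le\gamma)\le n(n-1)\gamma/(2\delta)$. In particular $g(A,\delta)\ge2\delta/(n(n-1))$.*

**Proof.** The spectral averaging formula [14] states that $\int_{\mathbb R}e_k^*1_I(H)e_k\,\mathrm dd_k=|I|$ when the other entries are fixed. Summing over $k$ gives (a).

Suppose $\lambda_i-\lambda_{i+1}\le\gamma$. Let $H^{(k)}$ be $H$ without its $k$-th row and column. By interlacing, $H^{(k)}$ has an eigenvalue $\mu$ with $\lambda_i\in[\mu,\mu+\gamma]$. For a unit eigenvector $u$ belonging to $\lambda_i$ we get

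$$1=\sum_k|u_k|^2\le\sum_k\ \sum_{\mu\in\operatorname{spec}H^{(k)}}e_k^*1_{[\mu,\mu+\gamma]}(H)e_k.$$

Since $H^{(k)}$ does not depend on $d_k$, the right side has expectation at most $n(n-1)\gamma/(2\delta)$. ■

Below, $c,C$ are positive constants which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The distance from $x$ to $2\pi\mathbb Z$ is $|x|_{2\pi}$. The cyclic shift of $\mathbb C^N$ is $S$. Adding a direct summand to a matrix cannot increase $\varphi$, so our examples can be padded with zeros.

## 2 Matrices with rigid spectrum

The building block here is the Cayley transform of the shift, known in lattice field theory as Stacey's derivative [16].

**Theorem 2** *For every $n\ge2$ and $\delta>0$ there is a complex Hermitian $n\times n$ matrix $A$ with $g(A,\delta)\le C\delta\log^4n/n^2$, where $C$ is absolute. No bound on $\|A\|$ is imposed.*

**Proof.** By scaling let $\delta=1$. We may assume that $n$ is large. For even $N$, $b\in[8,16]$ and $\theta\in(0,2\pi)$ put

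$$U=e^{i\theta/N}S,\qquad B(b,\theta)=ib(I+U)(I-U)^{-1}.$$

This matrix is Hermitian. For $D=\operatorname{diag}(d)$ we have

$$(B+D-\lambda)(I-U)=(D-\lambda+ib)-(D-\lambda-ib)U,$$

with determinant $\prod_j(d_j-\lambda+ib)-e^{i\theta}\prod_j(d_j-\lambda-ib)$. Hence $\lambda$ is an eigenvalue of $B(b,\theta)+D$ exactly when

$$F_d(\lambda,b):=2\sum_{j=1}^N\arctan\frac{\lambda-d_j}{b}\equiv\theta\pmod{2\pi}. \tag{2}$$

For $|\lambda|\le2$ and $d\in[-1,1]^N$, differentiation gives

$$\partial_\lambda F_d\asymp N,\qquad-\partial_b\partial_\lambda F_d\asymp N. \tag{3}$$

Each summand in (2) is holomorphic and bounded for $|d_j|\le2$, so its $r$-th Taylor coefficient in $d_j$ is $O(2^{-r})$. Thus $F_d$ is determined within $1/N$ by the power sums $\sum_jd_j^r$, $r\le C\log N$, known within $c/N$. Consequently there is a set $\mathcal N$ of at most $\exp(C\log^2N)$ vectors whose functions approximate every $F_d$ within $1/N$ on $[-2,2]\times[8,16]$.

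Fix $d,d'\in\mathcal N$ and let $\nu_j$ be the solutions of $F_d(\nu,8)\equiv\pi$ in $[-1,1]$. There are $\asymp N$ of them, at mutual distances at least $c/N$. Choose $b$ and $\theta$ independently and uniformly. The event

$$\mathcal E_j=\{|F_{d'}(\nu_j,b)-\theta|_{2\pi}\le1/N\}$$

has probability $1/(\pi N)$. For $j\ne j'$ the function $b\mapsto F_{d'}(\nu_j,b)-F_{d'}(\nu_{j'},b)$ is monotone, with speed $\asymp N|\nu_j-\nu_{j'}|\ge c$. It therefore lies within $2/N$ of $2\pi\mathbb Z$ with probability at most $C/N$. So $\mathbf P(\mathcal E_j\cap\mathcal E_{j'})\le C/N^2$, and the Cauchy–Schwarz inequality gives $\mathbf P(\bigcup_j\mathcal E_j)\ge c$.

Take $K=\lceil C\log^2n\rceil$, the largest even $N$ with $2NK\le n$, and $K$ independent choices $(b_k,\theta_k)$. For large $C$ we have $|\mathcal N|^2(1-c)^K<1$. So we can fix choices such that, for every pair in $\mathcal N$, some $\mathcal E_j$ occurs for some $k$. Put $A_k=B(8,\pi)\oplus B(b_k,\theta_k)$. By (2), (3) and the definition of $\mathcal N$,

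$$\min_k\varphi(A_k+\bar D)\le C/N^2\quad\text{for every real diagonal }\bar D\text{ with }\|\bar D\|\le1. \tag{4}$$

It remains to make all the $A_k$ receive the same perturbation. Let $v_1,\dots,v_K$ be the orthonormal Fourier basis of $\mathbb C^K$, and put

$$A=\sum_k(A_k+k\Lambda I)\otimes v_kv_k^*.$$

All entries of $v_k$ have modulus $K^{-1/2}$. Hence the compression of a diagonal $D$ to $\mathbb C^{2N}\otimes v_k$ is a diagonal matrix $\bar D$ independent of $k$.

Deleting the off-diagonal blocks $E,E^*$ of a Hermitian $2\times2$ block matrix moves each ordered eigenvalue by at most $\|E\|^2/s$, where $s$ is the distance between the spectra of the diagonal blocks [10]. Apply this to $A+D$, with the block given by (4) and its complement. Here $\|E\|\le1$, and $s\to\infty$ as $\Lambda\to\infty$, uniformly in $D$. For large $\Lambda$ we obtain $g(A,1)\le C/N^2\le C\log^4n/n^2$. ■

## 3 Edge states on a cylinder

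To obtain rigid spectra at bounded norm we use the lattice model of Qi, Wu and Zhang [13]. The stability of such edge states under disorder goes back to Halperin [7], and their level spacing was studied by Macris [11]. We need an exact quantization rule, analytic in a disc which depends neither on the perturbation nor on the size.

Let $V$ be the right shift on $\ell^2(\mathbb N_0)$, whose coordinate $y$ we call the depth. On $\mathcal K=\ell^2(\mathbb N_0)\oplus\ell^2(\mathbb N_0)$ define

$$h(\xi)=\begin{pmatrix}\sin\xi&1-\cos\xi+V\\1-\cos\xi+V^*&-\sin\xi\end{pmatrix}=h_0+e^{i\xi}h_1+e^{-i\xi}h_1^*.$$

Let $v$ be the coordinate vector of depth 0 in the first summand. On $\mathbb C^N\otimes\mathcal K$, $N\ge3$, put

$$H_N(\xi)=I\otimes h_0+e^{i\xi}S\otimes h_1+e^{-i\xi}S^*\otimes h_1^*.$$

We call $H_N=H_N(0)$ a *cylinder* and $o=e_1\otimes v$ its *port*. Put also $\Pi=I\otimes vv^*$.

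The Fourier transform turns $H_N(\xi)$ into $\bigoplus_{j=0}^{N-1}h(\xi+2\pi j/N)$. Moreover, $H_N(\xi+2\pi/N)$ is conjugate to $H_N(\xi)$ by a diagonal unitary which fixes $o$.

**Lemma 3** *There are absolute constants $\rho\in(0,1/100)$ and $C$, and for each $\eta\in(0,1)$ a number $\delta(\eta)\in(0,\rho]$, with the following property. For every $N$ and every real diagonal $D$ with $\|D\|\le\delta(\eta)$ there are functions $f,\alpha,\beta$, holomorphic and bounded by $C$ in $|\lambda|<3\rho$ and real on the real axis, such that*

*(a) $|f'-\arcsin'|\le\eta$ in this disc, and $1/4\le\beta(0)\le3/4$;*

*(b) if $Nf(\lambda)\in2\pi\mathbb Z$, then $\lambda$ is an eigenvalue of $H_N+D$; otherwise $H_N+D-\lambda$ is invertible and*

$$m(\lambda):=o^*(H_N+D-\lambda)^{-1}o=\alpha(\lambda)-\beta(\lambda)\cot\frac{Nf(\lambda)}2. \tag{5}$$

**Proof.** *Step 1: a determinant.* Direct multiplication gives, for real $\xi$,

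$$h(\xi)^2+vv^*=I+(1-\cos\xi)(2+V+V^*)\ge I,$$

where $V$ acts on both summands. In particular $\|h(\xi)\|\le3$.

Let $\|\psi\|=1$ and $s=\|(h(\xi)\pm ivv^*)\psi\|$. The imaginary part of the quadratic form gives $|v^*\psi|^2\le s$. Hence $1\le(s+\sqrt s)^2+s$, and so $s\ge1/4$. Thus $\|(h(\xi)+ivv^*)^{-1}\|\le4$.

Put $G=H_N(\xi)+D-\lambda$. For small absolute $\kappa,\rho$ it follows that

$$R=(G+i\Pi)^{-1}\text{ exists and }\|R\|\le8\quad\text{if }|\operatorname{Im}\xi|\le\kappa,\ |\lambda|\le4\rho,\ \|D\|\le\rho. \tag{6}$$

Let $\Delta(\xi,\lambda)$ be the determinant of $I-i\Pi R\Pi$ on the range of $\Pi$. Since $G=(G+i\Pi)(I-iR\Pi)$, the operator $G$ is invertible when $\Delta\ne0$ and has a nonzero kernel when $\Delta=0$. By Cramer's rule $\Delta\,G^{-1}$ is holomorphic. Both $\Delta$ and $o^*G^{-1}o$ have period $2\pi/N$ in $\xi$.

*Step 2: the case $D=0$.* Here $\Delta=\prod_j\chi(\xi+2\pi j/N,\lambda)$, where

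$$\chi(\xi,\lambda)=1-iv^*(h(\xi)+ivv^*-\lambda)^{-1}v=\frac1{1+iv^*(h(\xi)-\lambda)^{-1}v}. \tag{7}$$

For real $\xi$ we have $h(\xi)^2\ge\sin^2\xi$, and $h(\pi)$ is invertible because $2+V$ is. So the real zeros of $\chi(\cdot,0)$ lie in $2\pi\mathbb Z$. From $h(0)v=0$ and $v^*h'(0)v=1$ we get $\chi(\xi,0)=-i\xi+O(\xi^2)$.

Decrease $\kappa$ and then $\rho$. By Rouché's theorem, $\chi(\cdot,\lambda)$ has exactly one zero per period in the strip $|\operatorname{Im}\xi|\le\kappa$, for all $|\lambda|\le4\rho$. This zero is $\arcsin\lambda$, because for small complex $\xi$ the vector $((\cos\xi-1)^y)_{y\ge0}\oplus0$ is an eigenvector of $h(\xi)$ with eigenvalue $\sin\xi$. We may assume $|\arcsin\lambda|\le\kappa/2$.

*Step 3: the function $f$.* Let $0<\eta_1\le\kappa/4$. By compactness and periodicity, $\|(h(\xi)-\lambda)^{-1}\|\le C(\eta_1)$ on the part of the strip where $|\operatorname{Im}(\xi-\arcsin\lambda)|\ge\eta_1$. This condition does not involve $\operatorname{Re}\xi$, so the same bound holds for $H_N(\xi)$. If $\|D\|$ is small in terms of $\eta_1$, then $G$ is invertible there. On the lines $\operatorname{Im}\xi=\pm\kappa$ its inverse is bounded by an absolute constant.

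Apply the argument principle in the variable $e^{iN\xi}$ along the homotopy $tD$, $0\le t\le1$. It shows that $\Delta$ has exactly one zero in the corresponding annulus, counted with multiplicity. Write this zero as $e^{iNf(\lambda)}$, with $f$ holomorphic and $|\operatorname{Re}f(0)|\le\pi/N$.

We have $|\operatorname{Im}(f-\arcsin)|\le\eta_1$ for $|\lambda|<4\rho$. The gradient estimate for harmonic functions gives $|f'-\arcsin'|\le C\eta_1$ for $|\lambda|<3\rho$, and we choose $\eta_1$ with $C\eta_1\le\eta$.

For real $\lambda$ we have $G(\xi)^*=G(\bar\xi)$. The set of zeros $f(\lambda)+(2\pi/N)\mathbb Z$ is therefore invariant under conjugation, so $f(\lambda)$ is real.

*Step 4: formula (5).* The function $o^*G^{-1}o$ has at most one simple pole per period. Hence

$$o^*G^{-1}o=\beta(\lambda)\cot\frac{N(\xi-f(\lambda))}2+a(\xi,\lambda),$$

where $a$ is periodic and holomorphic in $\xi$ in the strip. Let $m_\pm$ be the means of the left side on the lines $\operatorname{Im}\xi=\pm\kappa$. The cotangent has means $\mp i$ there, and the two means of $a$ agree. So $\beta=i(m_+-m_-)/2$, which is bounded and holomorphic in $\lambda$.

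The cotangent is bounded on both lines, and therefore so is $a$. By the maximum principle and Cauchy's formula, $\alpha=a(0,\cdot)$ is bounded and holomorphic. The identity $G(\xi)^*=G(\bar\xi)$ shows that $\alpha,\beta$ are real for real $\lambda$. Setting $\xi=0$ gives (b).

For $D=0$ and $\lambda=0$, (7) shows that $o^*G^{-1}o=N^{-1}\sum_jv^*h(\xi+2\pi j/N)^{-1}v$ has residue $1/N$ at $\xi=0$. So $\beta(0)=1/2$ in this case. By the resolvent identity, adding $D$ changes $m_\pm$ by at most $C\|D\|$. This completes (a). ■

## 4 Near coincidences of two spectra

At bounded norm we cannot send $\Lambda$ to infinity as in Section 2. The independent trials will come instead from a random phase shift which varies with $\lambda$. The first lemma treats one trial, by a variance computation in the manner of Kendall [8].

**Lemma 4** *Let $J\ge6$ be fixed, $N=L^J$ and $\gamma=L^3/N$. Let $F,\tau$ be real $C^3$ functions on an interval of length $\asymp N/L^2$, with*

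$$|F''|\asymp N^{-1},\qquad|F'''|\le CN^{-2},\qquad\tau'\asymp L/N,\qquad|\tau''|\le CL/N^2.$$

*Fix $B>0$. For large $L$, the set of $(c_0,c_1)\in[-B,B]^2$ such that $|F(j)-c_0-c_1\tau(j)|_{2\pi}>\gamma$ for all integers $j$ of the interval has measure at most $C/L$.*

**Proof.** The interval contains $P\asymp N/L^2$ integers. Let $X(c_0,c_1)$ count those with $|F(j)-c_0-c_1\tau(j)|_{2\pi}\le\gamma$. Its mean over a period in $c_0$ is $P\gamma/\pi$. By Parseval's identity its variance is $\sum_{k\ne0}|a_k|^2|T_k(c_1)|^2$, where

$$T_k(c_1)=\sum_je^{ik(F(j)-c_1\tau(j))},\qquad|a_k|\le\gamma,\qquad\sum_k|a_k|^2\le\gamma.$$

Let $p$ be the Fejér density with Fourier transform $\hat p(x)=(1-B|x|)_+$. It is bounded below on $[-B,B]$, and

$$\int|T_k|^2p=P+2\operatorname{Re}\sum_{r\ge1}\sum_j\hat p\big(k(\tau(j+r)-\tau(j))\big)e^{i\psi_j},\qquad\psi_j=k(F(j+r)-F(j)).$$

Only terms with $s:=|k|r/N\le C/L$ occur. For these, the weights $\hat p(\cdots)$ have bounded total variation in $j$. The differences $\Delta_j=\psi_{j+1}-\psi_j$ satisfy $|\Delta_j|\asymp s$ and $|\Delta_{j+1}-\Delta_j|\le Cs/N$. So the sequence $(e^{i\Delta_j}-1)^{-1}$ has size and total variation at most $C/s$.

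Write $e^{i\psi_j}=(e^{i\psi_{j+1}}-e^{i\psi_j})/(e^{i\Delta_j}-1)$ and sum by parts. The sum over $j$ is then at most $C/s$ in modulus. Summing over $|k|r\le CN/L$, we find that the variance, averaged with weight $p$, is at most $P\gamma+C\gamma^2N\log^2N$. By Chebyshev's inequality the set where $X=0$ has measure at most

$$C\Big(\frac1{P\gamma}+\frac{N\log^2N}{P^2}\Big)\le C\Big(\frac1L+\frac{L^4\log^2N}{N}\Big)\le\frac CL.\qquad■$$

The next lemma will provide about $M^2/(2J)$ trials from only $M$ cylinders. The *jet* of a function at $t$ means its Taylor coefficients of orders $0,\dots,J-1$.

**Lemma 5** *Let $\mu_a(t)=\alpha_a-\beta_a\cot(\omega_at+\theta_a)$, $a=1,\dots,M$, with real parameters, $\beta_a\ne0$ and $10^a/2\le\omega_a\le2\cdot10^a$. Let $KJ\le\binom M2$. Then there are $t_1,\dots,t_K\in(0,1)$, which are neither poles of any $\mu_a$ nor zeros of $\sum_a\mu_a$, such that the real linear combinations of the products $\mu_a\mu_b$, $a<b$, attain arbitrary prescribed jets at these points.*

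**Proof.** Put $s_b=\sum_{a<b}\omega_a$, so that $\omega_b>2s_b$. Call a pole of $\mu_b$ *new* if it is not a pole of any $\mu_a$ with $a<b$. There are at least $2(\omega_b-s_b)R/\pi-O(1)$ new poles in $[-R,R]$. In particular the $\mu_a$ are linearly independent.

Suppose $\sum_{a<b}c_{ab}\mu_a\mu_b=0$, and let $b$ be the largest index with some $c_{ab}\ne0$. Then the nonzero function $\sum_{a<b}c_{ab}\mu_a$ vanishes at every new pole of $\mu_b$. Its product with $\prod_{a<b}\sin(\omega_at+\theta_a)$ is entire and is $O(e^{s_b|\operatorname{Im}t|})$. Jensen's formula on $|t|=R$ gives

$$2(\omega_b-s_b)R/\pi\le2s_bR/\pi+O(\log R),$$

which is false for large $R$. So the products are linearly independent.

Now choose the points one by one. The combinations whose jets vanish at $t_1,\dots,t_{k-1}$ form a space of dimension at least $J$. The Wronskian of $J$ independent members of this space is a nonzero meromorphic function. Take for $t_k$ an allowed point where it does not vanish. Then the jet at $t_k$ can be prescribed without changing the earlier jets. ■

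## 5 Sparse matrices of bounded norm

Fix an absolute $\eta$ so small that the functions of Lemma 3 have two properties. First, $1/2\le f'\le2$ on $[-2\rho,2\rho]$. Second, if $f_0,f$ are any two of them and $f_*(\lambda)=f(\lambda+\rho)$, then

$$|f_0''f_*'-f_0'f_*''|\ge c\quad\text{in a fixed neighbourhood of }0. \tag{8}$$

This is possible because $\arcsin''(0)=0\ne\arcsin''(\rho)$. Call a real diagonal $D$ *admissible* if $\|D\|\le\delta_1:=\delta(\eta)$.

Fix $J\ge6$ and put $M=131J^3$, $K=65J^2M$, so that $KJ\le\binom M2$. In this section constants may depend on $J$, but $\delta_1$ does not. For a large integer $L$ put

$$N=N_0=L^J,\qquad N_a=2\cdot10^aL\quad(1\le a\le M).$$

Let $o_a$ be the port of $H_{N_a}$. For a real symmetric $M\times M$ matrix $\Omega$ with zero diagonal define

$$\mathcal A_1=H_N-\rho I,\qquad\mathcal A_2=\bigoplus_{a=0}^MH_{N_a}+\frac1M\sum_{a=1}^M(o_0o_a^*+o_ao_0^*)+\sum_{a,b=1}^M\Omega_{ab}\,o_ao_b^*.$$

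Let $D$ be an admissible perturbation of $\mathcal A_1\oplus\mathcal A_2$. Lemma 3 gives a function $f_*(\lambda)=f(\lambda+\rho)$ for the first block, and functions $f_a,\alpha_a,\beta_a,m_a$ for the cylinders of the second. Let $\mathbf m=\operatorname{diag}(m_1,\dots,m_M)$ and let $\mathbf 1$ be the vector of ones. For real $\lambda$, wherever the expressions are finite, put

$$\sigma=M^{-2}\mathbf 1^T\mathbf m(I+\Omega\mathbf m)^{-1}\mathbf 1,\qquad\Theta=2\operatorname{arccot}\frac{\alpha_0-1/\sigma}{\beta_0}\in(0,2\pi). \tag{9}$$

Then $\lambda$ is an eigenvalue of the first, respectively second, perturbed block if

$$Nf_*(\lambda)\in2\pi\mathbb Z,\qquad\text{respectively}\qquad Nf_0(\lambda)-\Theta(\lambda)\in2\pi\mathbb Z. \tag{10}$$

Indeed, by (5) the second condition gives $m_0\sigma=1$. Take $x_0=1$ and $(x_1,\dots,x_M)^T=-M^{-1}m_0(I+\Omega\mathbf m)^{-1}\mathbf 1$. Substitution shows that $\sum_ax_a(H_{N_a}+D-\lambda)^{-1}o_a$ is an eigenvector.

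Let $Q_r$ be the cube of matrices $\Omega$ with all $|\Omega_{ab}|\le r$.

**Lemma 6** *There is $r\in(0,1/M]$ such that, for large $L$ and every admissible $D$, there are points $t_1,\dots,t_K\in(r,1-r)$ with the following properties.*

*(a) Let $\Omega\in Q_r$, $|t-t_k|\le r$ and $\lambda=t/L$. The quantities $\cot(N_af_a/2)$ for $a\ge1$, $(I+\Omega\mathbf m)^{-1}$, $1/\sigma$ and $1/\beta_0$ are bounded by $C$. So are the derivatives of $t\mapsto\Theta(t/L)$ up to order $J$.*

*(b) If $\Omega$ is uniform in $Q_r$, the jets of $t\mapsto\Theta(t/L)$ at $t_1,\dots,t_K$ have a joint density on $\mathbb R^{KJ}$ bounded by $C$.*

**Proof.** For $a\ge1$ put $\omega_a=10^af_a'(0)$ and $\theta_a=N_af_a(0)/2\bmod\pi$. Together with $\alpha_a(0),\beta_a(0)$, $a\ge0$, these numbers form a point $z$. It lies in the fixed compact set $Z$ defined by the bounds of Lemmas 3 and 5. Uniformly for complex $|t|\le2$,

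$$N_af_a(t/L)/2\equiv\theta_a+\omega_at+O(1/L)\pmod\pi,$$

and $\alpha_a(t/L),\beta_a(t/L)$ differ from their values at 0 by $O(1/L)$. By Cauchy's estimates the errors have derivatives $O(1/L)$ on $[0,1]$.

Fix $z^0\in Z$ and consider the limit of (9) as $z\to z^0$ and $L\to\infty$. The $m_a$ become the functions $\mu_a$ of Lemma 5, and we take the points $t_k$ given there. The limit is analytic in $(t,\Omega)$ near each $(t_k,0)$. At $\Omega=0$ we have

$$\frac{\partial\sigma}{\partial\Omega_{ab}}=-2M^{-2}\mu_a\mu_b,\qquad\frac{\partial\Theta}{\partial\sigma}\ne0.$$

Multiplication by a nonvanishing function acts invertibly on jets. So the limiting map from $\Omega$ to the jets has a surjective differential $T$ at 0. Choose $KJ$ coordinates of $\Omega$ on which $T$ is invertible.

For $z$ near $z^0$, large $L$ and small $r$, statement (a) holds by continuity. Also, the differential of the actual map is then as close to $T$ as we please throughout $Q_r$. When the other coordinates are fixed, this map is therefore injective in the chosen ones, with Jacobian bounded below. This gives (b) for every sufficiently small fixed $r$. Finally, cover $Z$ by finitely many such neighbourhoods and take the smallest $r$. ■

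**Theorem 7** *There is an absolute constant $\delta_0>0$ with the following property. For every $\varepsilon>0$ and $n\ge n(\varepsilon)$ there is a complex Hermitian $n\times n$ matrix $A$ such that*

*(a) $\|A\|\le1$, each row has at most $C_\varepsilon$ nonzero entries, and the bandwidth is at most $C_\varepsilon\log n$;*

*(b) $\varphi(A+D)\le n^{-2+\varepsilon}$ for every real diagonal $D$ with $\|D\|\le\delta_0$.*

**Proof.** Take $J\ge6$ with $J>3/\varepsilon$. Put $\gamma=L^3/N$ and let $\Omega$ be uniform in $Q_r$.

*Step 1: one perturbation.* Fix an admissible $D$, and let $I_k=\{\lambda:|L\lambda-t_k|\le1/L\}$. We claim that, except with probability $CL^{-K}$, there is $\nu\in\bigcup_kI_k$ with

$$Nf_*(\nu)\in2\pi\mathbb Z,\qquad|Nf_0(\nu)-\Theta(\nu)|_{2\pi}\le2\gamma. \tag{11}$$

Put $\nu(x)=f_*^{-1}(2\pi x/N)$. The $x$ with $\nu(x)\in I_k$ form an interval of length $\asymp N/L^2$, and integer $x$ satisfy the first condition in (11). By Lemma 6(a) all jets lie in a fixed cube $[-B,B]^J$. For $(c_0,\dots,c_{J-1})$ in this cube put

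$$\tau(x)=L\nu(x)-t_k,\qquad F(x)=Nf_0(\nu(x))-\sum_{i=2}^{J-1}c_i\tau(x)^i.$$

The sum contributes $O(L^2/N^2)$ to $F''$ and $O(L^3/N^3)$ to $F'''$. So by (8) the hypotheses of Lemma 4 hold.

Call the jet *bad* if $|F(j)-c_0-c_1\tau(j)|_{2\pi}>\gamma$ for all integers $j$ of the interval. By Lemma 4 and Fubini's theorem, the bad jets form a set of measure at most $C/L$. This set does not depend on $\Omega$. By Lemma 6(b), all $K$ jets of $\Theta(t/L)$ are bad with probability at most $CL^{-K}$.

If the $k$-th jet is not bad, then (11) holds at a point of $I_k$, because the Taylor remainder there is $O(L^{-J})\le\gamma$. This proves the claim.

*Step 2: all perturbations.* Conditions (10) depend on $D$ only through the functions $f_*,f_a,\alpha_a,\beta_a$. There are at most $4M$ of them, and they are bounded and holomorphic in $|\lambda|\le\rho$.

For large $L$, each of them is determined within $N^{-3}$ on $|\lambda|\le1/L$ by its first $4J$ Taylor coefficients, known within $cN^{-3}$. At this precision each coefficient has at most $N^4$ possible values. So there is a set $\mathcal N$ of admissible perturbations, independent of $\Omega$, with

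$$|\mathcal N|\le N^{64JM}=L^{64J^2M},$$

whose functions approximate those of every admissible $D$ within $N^{-3}$ on this disc. Since $K=65J^2M$, we can fix $\Omega$ so that (11) has a solution for every member of $\mathcal N$.

Let $D$ be admissible, let $D'\in\mathcal N$ approximate it, and let $\nu$ solve (11) for $D'$. For $D'$, the two functions in (10) have derivatives at least $N/4$ where $|L\lambda-t_k|\le r$, since $\Theta'=O(L)$ there. On $|\lambda-\nu|\le12\gamma/N$ each of them therefore crosses a multiple of $2\pi$, with margin at least $\gamma$ at both ends.

By Lemma 6(a), the corresponding functions for $D$ are defined and continuous on this interval, and differ from those for $D'$ by $O(N^{-2})$. So they cross the same multiples. Both blocks of $\mathcal A_1\oplus\mathcal A_2+D$ thus have an eigenvalue within $12\gamma/N$ of $\nu$.

*Step 3: a finite matrix.* Let $A'$ be the compression of $\mathcal A_1\oplus\mathcal A_2$ to depths $y<w$. Extend any diagonal perturbation of $A'$ by zero.

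Let $\Psi$ be a unit eigenvector found in Step 2. Apply to it, on each cylinder, the operator $G+i\Pi$ of (6) with $\xi=0$, using $\lambda+\rho$ in the first block. By the eigenvalue equation, the result is supported at depth 0 and has norm at most 3.

Conjugation by the weight $\Gamma=e^{c\min(y,w)}$ changes $G+i\Pi$ by at most $e^c-1\le1/16$ in norm, for small $c$. So (6) gives $\|\Gamma\Psi\|\le48$. The part of $\Psi$ at depths $y\ge w$ therefore has norm at most $48e^{-cw}$. Truncating $\Psi$, we see that the corresponding block of $A'+D$ has an eigenvalue within $Ce^{-cw}$ of $\lambda$. With $w=\lceil C\log N\rceil$ we obtain

$$\varphi(A'+D)\le C\gamma/N=CN^{-2+3/J}\quad\text{for all admissible }D.$$

The size of $A'$ is $\asymp N\log N$. Choose the largest $L$ for which this size is at most $n$, and pad with zeros. Then $N\ge cn/\log n$. Since $\|A'\|\le5$, the matrix $A=A'/5$ satisfies (b) with $\delta_0=\delta_1/5$.

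Each row has at most $M+7$ nonzero entries. Order the coordinates by their distance from the ports along the cycles. Each distance accounts for at most $4w(M+2)$ coordinates, and nonzero entries join only equal or consecutive distances. This gives (a). ■

Applying Theorem 7 and multiplying $A$ by $\delta/\delta_0$ gives the upper bound in (1). The lower bound is Lemma 1.

## 6 Dispersing the eigenvalues of tridiagonal matrices

For tridiagonal matrices a random potential localizes the eigenvectors, and distant parts of the matrix can then be adjusted almost independently. We combine the contraction argument of Kunz and Souillard [9] with the Lovász local lemma [1]. The latter says that finitely many events can all be avoided if each has probability at most $p$, each is independent of the family of all but at most $d$ of the others, and $ep(d+1)\le1$.

**Theorem 8** *For every $\delta\in(0,1]$ there is $c(\delta)>0$ such that every Hermitian tridiagonal $n\times n$ matrix $A$ with $\|A\|\le1$ satisfies $g(A,\delta)\ge c(\delta)/(n\log n)$.*

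**Proof.** Constants now depend on $\delta$. By Lemma 1 we may assume that $n$ is large. By a diagonal unitary conjugation and continuity, we may assume that the off-diagonal entries $a_k$ lie in $(0,1]$. Let $H=A+D$ be as in Lemma 1. For an interval $\Lambda$ of indices, let $H_\Lambda$ be the principal submatrix and $G_\Lambda=(H_\Lambda-\lambda)^{-1}$.

*Step 1: decay at a fixed real $\lambda$.* Let $\Lambda=[p,q]$ and $x\in\Lambda$. Put $z_p=H_{pp}-\lambda$ and $z_{k+1}=H_{k+1,k+1}-\lambda-a_k^2/z_k$. Cramer's rule gives, almost surely,

$$|G_\Lambda(x,q)|=\frac1{|z_q|}\prod_{k=x}^{q-1}\frac{a_k}{|z_k|}.$$

Let $u_k$ be the density of $z_k$ weighted by $\prod_{j=x}^{k-1}a_j/|z_j|$. Then $\|u_x\|_2\le(2\delta)^{-1/2}$, and $u_{k+1}$ is a translate of $\mathcal CU_{a_k}u_k$. Here $\mathcal C$ is convolution with the uniform density on $[-\delta,\delta]$, and

$$(U_au)(z)=\frac a{|z|}\,u(-a^2/z)$$

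is an isometry of $L^2(\mathbb R)$.

We claim that $\|\mathcal CU_a\mathcal C\|\le1-c$ for all $a\in(0,1]$. Suppose that $\|u\|_2=1$, $v=\mathcal Cu$ and $\|\mathcal CU_av\|_2\ge1-s$. The Fourier multiplier of $\mathcal C$ has modulus at most $1-c$ outside $[-0.01,0.01]$. So $v$ and $U_av$ both have energy at most $Cs$ outside these frequencies.

A function of norm at most 1 with frequencies in $[-0.01,0.01]$ has norm at most $0.1$ on $[-1,1]$. Hence $v$ and $U_av$ have norms at most $0.1+C\sqrt s$ on $[-1,1]$. But the norm of $U_av$ there equals the norm of $v$ on $|z|\ge a^2$. Thus $1-s\le\|v\|_2\le0.2+C\sqrt s$, which forces $s\ge c$ and proves the claim.

Translations commute with $\mathcal C$, so $\|u_q\|_2\le Ce^{-c(q-x)}$. For $t>0$, the Markov and Cauchy–Schwarz inequalities give

$$\mathbf P\big(|G_\Lambda(x,q)|\ge n^{-10}\big)\le t/\delta+n^{10}\sqrt{2/t}\,\|u_q\|_2,$$

where the first term bounds $\mathbf P(|z_q|\le t)$. Take $t=\delta n^{-10}/2$. The right side is at most $n^{-10}$ if $q-x\ge m:=\lceil C\log n\rceil$. By symmetry the same holds for the left endpoint.

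*Step 2: the local lemma.* Cut the indices into consecutive cells of length $m$, the last possibly shorter. Let $\Lambda_i^r$ be the union of the cells numbered $i-r,\dots,i+r$.

Let $E_i$ consist of the eigenvalues of $H_{\Lambda_i^1}$ and of those real $\lambda$ for which $|G_{\Lambda_i^1}(x,q)|\ge n^{-10}$ for some $x$ in cell $i$ and some endpoint $q\notin\{1,n\}$ of $\Lambda_i^1$. This set is compact and has at most $Cm^2$ boundary points. By Step 1, $\mathbf P(\lambda\in E_i)\le2mn^{-10}$ for each fixed $\lambda$.

Put $\gamma=c/(nm)$ and consider the events:

1. $E_i\cap E_j\ne\emptyset$, where $|i-j|\ge3$;
2. the spectra of $H_{\Lambda_i^2}$ and $H_{\Lambda_j^2}$ are within $2\gamma$ of each other, where $|i-j|\ge5$;
3. $\varphi(H_{\Lambda_i^6})\le2\gamma$.

In the first event a boundary point of one of two independent sets lies in the other, so its probability is at most $Cm^3n^{-10}$. The other two have probability at most $Cm^2\gamma$ by Lemma 1. Each event shares variables with at most $Cn/m$ others. For small $c$, the local lemma gives a $D$ for which none of them occurs.

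*Step 3: the gap.* Let $u$ be a unit eigenvector of this $H$, with eigenvalue $\lambda$. If $\lambda\notin E_j$, solving the eigenvalue equation on $\Lambda_j^1$ gives $|u_x|\le2n^{-10}$ on cell $j$. So $\lambda\in E_i$ for some $i$. Since the first event does not occur, $u$ has norm at most $n^{-9}$ outside $\Lambda_i^2$. On every interval $\Lambda\supset\Lambda_i^2$ we then have $\|(H_\Lambda-\lambda)u|_\Lambda\|\le n^{-9}$.

Suppose two orthonormal eigenvectors have eigenvalues with $|\lambda-\lambda'|\le\gamma$, and let $i,j$ be their cells. If $|i-j|\ge5$, the second event occurs. Otherwise $\Lambda_j^2\subset\Lambda_i^6$, and the two restrictions to $\Lambda_i^6$ span a plane on which $H_{\Lambda_i^6}-(\lambda+\lambda')/2$ has norm at most $\gamma$. Then the third event occurs. Both cases are excluded, so $\varphi(H)>\gamma$. ■

**Remark 1** Theorem 8 is an existence statement. For fixed $\delta$ it is optimal up to the factor $\log n$, as $A=0$ shows. The matrices of Theorems 2 and 7 are complex, and their one-way propagation depends on this. We do not know the optimal exponent for general real symmetric matrices. By Lemma 1 and the example $A=0$, it lies between 1 and 2.
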